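# Cyclic lower semicontinuity and the solvability of vector optimization problems under all continuous perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a mapping with relatively compact range from a compact metric space into a Banach space ordered by a closed convex pointed cone with non-empty interior. We prove that $F+G$ has a weakly efficient solution for every continuous $G$ if and only if no finite sum of jumps of $F$, taken at distinct points, lies in the interior of the negative cone. Such a mapping always has a lower semicontinuous scalarization, although the scalarizing function cannot always be convex. For $n$ criteria with the componentwise order and jumps of maximum norm at most one, some weighted sum fails to be lower semicontinuous by a total amount $O(\sqrt n)$, and this order is optimal. We deduce exact criteria for $\Lambda_s$-efficient solutions in three situations, one of which admits cones with empty interior.

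## Introduction

This paper determines which vector-valued mappings keep a solution whatever continuous term is added to them. For a bounded real function on a compact metric space, the answer is lower semicontinuity. For mappings into a Banach space ordered by a cone $\Lambda$ there are several candidates, among them lower, quasi lower and order lower semicontinuity (see [7, 11, 12]).

Kogut, Manzo and Nechay [11] introduced a weaker concept, $\Lambda_\tau$-lower semicontinuity, in order to prove existence without scalarization. They observed that it is preserved neither by sums nor by restrictions [11, Example 4 and Remark 6]. Since objectives are usually built by adding terms, this suggests a question. *How far can lower semicontinuity be weakened if existence is to survive every continuous perturbation, and can scalarization then be avoided?*

We give a complete answer for weakly efficient solutions, assuming that the domain is compact metric, the range is relatively compact and $\operatorname{Int}\Lambda\ne\emptyset$. Call $y-F(x)$ a jump of $F$ at $x$ if $y$ is a cluster value of $F$ at $x$. The necessary and sufficient condition is
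$$d_1+\dots+d_m\notin-\operatorname{Int}\Lambda$$
for all jumps $d_1,\dots,d_m$ at pairwise distinct points. We call it cyclic lower semicontinuity. It forces the existence of a lower semicontinuous nonlinear scalarization, and also of a linear one that is lower semicontinuous outside a countable set.

The earlier existence results known to us concern a fixed objective or a fixed relation. Sufficient conditions go back to [3, 5], and those of Gutiérrez and López [9] for weakly efficient solutions rest on Gerstewitz scalarizations. Necessary and sufficient conditions for a given preference relation appear in [13, 16]. We have not found the question above in the literature. In our setting, every sufficient condition that is invariant under continuous perturbations implies cyclic lower semicontinuity, and this property can hold when no weighted sum and no Gerstewitz scalarization is lower semicontinuous. We borrow three tools: Rockafellar's construction of a potential from a cycle inequality [14] (see also [6]), vector balancing [1, 2], and Henig's dilating cones [4, 10].

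Section 1 fixes the notation, and Section 2 states the problem. In Section 3 we show that the part of $\Lambda_s$-lower semicontinuity that survives all continuous perturbations is just classical lower semicontinuity. Section 4 introduces the cyclic property and studies its scalarizations. Section 5 contains the main theorem and its consequences for the $\Lambda_s$-efficient solutions of [11]. For these we obtain exact criteria under small penalties, under small dilations of the cone, and for integer jumps with the componentwise order. We do not obtain one for a fixed cone and arbitrary jumps.

## 1 Notation and preliminary facts

Throughout, the set of admissible solutions is a non-empty compact metric space $(K,\rho)$. It may be a norm compact subset of a Banach space, or a bounded weakly closed subset of a separable reflexive space with its weak topology.

The real Banach space $Y\neq\{0\}$ carries its norm topology and a closed convex pointed cone $\Lambda$. Except in Corollary 3, we assume that $\operatorname{Int}\Lambda\neq\emptyset$, and we fix $e\in\operatorname{Int}\Lambda$. We write $y\preceq z$ if $z-y\in\Lambda$, and $y\ll z$ if $z-y\in\operatorname{Int}\Lambda$. The set of minimal elements of $A\subset Y$ is denoted by $\operatorname{Min}A$. Each element of a compact set lies above a minimal one [3].

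We use the Gerstewitz functional [8] and the set of normalized positive functionals:
$$p(y)=\min\{t\in\mathbb R\mid y\preceq te\},\qquad S=\{f\in Y^*\mid f\ge0\text{ on }\Lambda,\ f(e)=1\}.$$
The functional $p$ is continuous, sublinear and monotone, and
$$p(y+te)=p(y)+t,\qquad p(y)<0\iff y\ll0,\qquad p(y)=\max_{f\in S}f(y).$$
The formula $\|y\|_e=\max\{p(y),p(-y)\}$ defines a continuous norm. For $\Lambda=\mathbb R^n_+$ we take $e=(1,\dots,1)$, so that $\|\cdot\|_e$ is the maximum norm.

**Lemma 1.** *Let $D\subset Y$ be non-empty, and suppose that $p(d_1+\dots+d_m)\ge0$ for all finite sequences in $D$, repetitions being allowed. Then some $f\in S$ is non-negative on $D$.*

*Proof.* The functional $p$ is non-negative on rational convex combinations of points of $D$, and hence on $\operatorname{conv}D$. Separate this set from the open convex cone $-\operatorname{Int}\Lambda$ and normalize the separating functional. ∎

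Let $\mathcal B$ be the space of mappings $K\to Y$ with relatively compact range, and let $\mathcal C\subset\mathcal B$ be the space of continuous ones. If $\dim Y<\infty$, then $\mathcal B$ consists of all bounded mappings. As in [11], $L(F,x)$ denotes the set of limits of convergent sequences $F(x_k)$ with $x_k\to x$. Constant sequences are allowed, so $F(x)\in L(F,x)$.

**Definition 1.** The elements of $J(F,x)=L(F,x)-F(x)$ are the *jumps* of $F$ at $x$.

For $F\in\mathcal B$ the sets $L(F,x)$ are compact and their union is $\operatorname{cl}F(K)$. Passing to subsequences gives
$$J(F+G,x)\subset J(F,x)+J(G,x)\quad(G\in\mathcal B),\qquad J(F+G,x)=J(F,x)\quad(G\in\mathcal C).\tag{1}$$
In the same way, for a continuous $\psi:Y\to\mathbb R$,
$$\psi\circ F\text{ is lower semicontinuous}\iff\psi(F(x))\le\psi(y)\ \text{ for all }x\in K,\ y\in L(F,x).\tag{2}$$

The next lemma raises a mapping outside a finite set until only its cluster values on that set matter.

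**Lemma 2.** *Let $H\in\mathcal B$, and let $C\subset K$ be finite and non-empty. For $x\in K$, let $\pi(x)$ be a nearest point of $C$ and put $\delta(x)=\rho(x,\pi(x))$. There is a continuous $g:K\to[0,\infty)$ vanishing on $C$ such that, for each $x\in K$,*
$$a+\delta(x)e\preceq H(x)+g(x)e\quad\text{for some }a\in L(H,\pi(x)).$$

*Proof.* Put
$$r(x)=\min_{a\in L(H,\pi(x))}\|H(x)-a\|_e,\qquad\omega_0(t)=\sup\{r(x)\mid\delta(x)\le t\}.$$
The function $\omega_0$ is bounded and non-decreasing. If $\delta(x_k)\to0$, then along a subsequence $\pi(x_k)$ is a fixed point $c\in C$ and $H(x_k)$ converges to an element of $L(H,c)$. Along that subsequence $r(x_k)\to0$. Hence $\omega_0(t)\to0=\omega_0(0)$ as $t\to0$.

Let $\omega(0)=0$ and $\omega(t)=t^{-1}\int_t^{2t}\omega_0(u)\,du$ for $t>0$. Then $\omega_0(t)\le\omega(t)\le\omega_0(2t)$, and $\omega$ is continuous. The function $g=\omega\circ\delta+\delta$ has the required properties. ∎

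## 2 The statement of the perturbed problem

For a fixed $F\in\mathcal B$ we consider the family of problems
$$\text{minimize }F(x)+G(x)\text{ with respect to }\Lambda,\quad x\in K,\tag{3}$$
where $G$ runs through $\mathcal C$.

**Definition 2.** A point $x\in K$ is a *weakly efficient solution* for $H\in\mathcal B$ if no $x'\in K$ satisfies $H(x')\ll H(x)$.

**Definition 3** ([11]). A point $x\in K$ is a *$\Lambda_s$-efficient solution* for $H$ if $H(x)\in\operatorname{Min}\operatorname{cl}H(K)$. The set of these points is denoted by $\operatorname{Sol}(K;H;\Lambda)$.

**Remark 1.** Since $\operatorname{Int}\Lambda$ is open, $x$ is weakly efficient exactly when no $y\in\operatorname{cl}H(K)$ satisfies $y\ll H(x)$. In particular, every $\Lambda_s$-efficient solution is weakly efficient. For $H\in\mathcal B$ the weak and norm closures of $H(K)$ agree, so the $\Lambda_w$-efficient solutions of [11] are the same as the $\Lambda_s$-efficient ones.

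Our problem is to describe, in terms of $F$ alone, when every problem (3) has a solution.

## 3 Lower semicontinuity concepts under perturbations

We recall the concepts compared in [11]. A mapping $F:K\to Y$ is:

- *lower semicontinuous* (lsc) if, for each $x$ and each neighborhood $V$ of $F(x)$, some neighborhood of $x$ is mapped into $V+\Lambda$;
- *quasi lower semicontinuous* (q-lsc) if all sets $\{x\mid F(x)\preceq b\}$ are closed;
- *order lower semicontinuous* (o-lsc) if $F(x)\preceq F(x_k)+o(1)$ whenever $x_k\to x$ and some sequence $F(x_k)+o(1)$ is non-increasing.

For $F\in\mathcal B$, the concept introduced in [11] reads as follows.

**Definition 4** ([11]). The mapping $F$ is *$\Lambda_s$-lsc* if, for each $x\in K$, the value $F(x)$ belongs to $L(F,x)\cap\operatorname{Min}\operatorname{cl}F(K)$ when this set is non-empty, and to $\operatorname{Min}L(F,x)$ otherwise.

In both cases $F(x)$ is minimal in $L(F,x)$. Thus a $\Lambda_s$-lsc mapping satisfies
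$$J(F,x)\cap(-\Lambda)=\{0\}\quad\text{for all }x\in K.\tag{4}$$

**Proposition 1.** *For $F\in\mathcal B$, each of the properties lsc, q-lsc and o-lsc is equivalent to*
$$J(F,x)\subset\Lambda\quad\text{for all }x\in K.\tag{5}$$
*Moreover, $F+G$ is $\Lambda_s$-lsc for every $G\in\mathcal C$ if and only if (5) holds.*

*Proof.* Compactness of $\operatorname{cl}F(K)$ shows that (5) implies lsc, and lsc is known to imply q-lsc and o-lsc (see [11, Section 3]). Let $x_k\to x$ and $F(x_k)\to y$. If $F$ is q-lsc, then $F(x)\preceq y+te$ for all $t>0$. If $F$ is o-lsc, we apply the definition to the constant sequence $F(x_k)+(y-F(x_k))$. Either way $F(x)\preceq y$, which is (5).

If (5) holds and $H=F+G$ with $G\in\mathcal C$, then $H(x)$ is the least element of $L(H,x)$. Hence $H$ is $\Lambda_s$-lsc.

Suppose now that $d\in J(F,x_0)\setminus\Lambda$. Choose $f\in S$ with $f(d)=-2\varepsilon<0$. As $d\ne0$, there is a point $x_1\neq x_0$ in $K$. Let $w$ minimize $f$ on $L(F,x_1)$, and take $G_0\in\mathcal C$ with
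$$G_0(x_0)=0,\qquad G_0(x_1)=F(x_0)-w-\varepsilon e.$$
Apply Lemma 2 to $F+G_0$ and $C=\{x_0,x_1\}$, and put $H=F+G_0+ge$. Then
$$\operatorname{cl}H(K)\subset\bigl(L(H,x_0)\cup L(H,x_1)\bigr)+\Lambda .$$

Take $z\in\operatorname{Min}\operatorname{cl}H(K)$ with $z\preceq F(x_0)+d$. By minimality, $z\in L(H,x_0)\cup L(H,x_1)$. On $L(H,x_1)$ we have $f\ge f(F(x_0))-\varepsilon>f(z)$, so $z\in L(H,x_0)$. However, $H(x_0)$ is not minimal in $\operatorname{cl}H(K)$, because $H(x_0)-\varepsilon e\in L(H,x_1)$. Thus $H$ is not $\Lambda_s$-lsc. ∎

Consequently, when they are required of the whole family (3), all four concepts give the same class of mappings. We shall see that solvability persists in a larger class.

## 4 Cyclic lower semicontinuity property

**Definition 5.** A *cycle sum* of $F$ is a vector $d_1+\dots+d_m$, where $d_i\in J(F,x_i)$ and the points $x_1,\dots,x_m\in K$ are pairwise distinct. Let $\Sigma(F)$ be the set of cycle sums. We call $F$ *cyclically lower semicontinuous* (c-lsc) if
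$$\Sigma(F)\cap(-\operatorname{Int}\Lambda)=\emptyset,$$
that is, if $p\ge0$ on $\Sigma(F)$.

For bounded real functions this is ordinary lower semicontinuity. In general, the property passes to restrictions. By (1) and (5), within $\mathcal B$ it is preserved when an lsc mapping is added. It also holds whenever $f\circ F$ is lower semicontinuous for a single $f\in S$.

**Example 1.** Let $K=[0,1]$ and $\Lambda=\mathbb R^2_+$. Given distinct points $x_i$ and vectors $d_i$, $1\le i\le m$, put $F(x_i)=-d_i$ and $F=0$ elsewhere. The cycle sums are the sums over subfamilies of $(d_i)$.

(a) For $d_1=(1,-2)$ and $d_2=(-6,3)$, the mapping is c-lsc. Let $\psi:\mathbb R^2\to\mathbb R$ be convex, with $\psi(y)<\psi(z)$ whenever $y\ll z$. If $\psi\circ F$ were lower semicontinuous, we would have $\psi(-d_i)\le\psi(0)$, and hence $\psi(-\tfrac23d_1-\tfrac13d_2)\le\psi(0)$. This is impossible, since $-\tfrac23d_1-\tfrac13d_2=(\tfrac43,\tfrac13)\gg0$. In particular, no weighted sum and no function $p(F(\cdot)-a)$ is lower semicontinuous.

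(b) Add a third point with $d_3=d_1$. The mapping is no longer c-lsc, as $d_1+d_2+d_3=(-4,-1)$. It is $\Lambda_s$-lsc, because its three values are pairwise incomparable. Conversely, the single jump $(0,-1)$ gives a c-lsc mapping that violates (4). So neither concept implies the other.

(c) Let $m\ge2$, $d_1=\dots=d_{m-1}=(-1,1)$ and $d_m=(m-\tfrac32,-m)$. Only the sum of all $m$ vectors lies in $-\operatorname{Int}\Lambda$. Thus the number of terms in Definition 5 cannot be bounded, even for two criteria.

Following common terminology, we call $\psi:Y\to\mathbb R$ *topical* if
$$\psi(y)-\psi(z)\le p(y-z)\quad\text{for all }y,z\in Y.$$
Such a function is Lipschitz and monotone. It satisfies $\psi(y+te)=\psi(y)+t$, and $\psi(y)<\psi(z)$ whenever $y\ll z$. The next proof adapts the chain construction of [14].

**Lemma 3.** *If $F\in\mathcal B$ is c-lsc, then $\psi\circ F$ is lower semicontinuous for some topical $\psi$.*

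*Proof.* A *chain* is a finite sequence $\sigma=((x_1,y_1),\dots,(x_m,y_m))$ with $m\ge0$ and $y_i\in L(F,x_i)$. The points $x_i$ may repeat. Put $z_0=0$ and $z_i=F(x_i)$, and define
$$c(\sigma,y)=\sum_{i=1}^mp(y_i-z_{i-1})+p(y-z_m),\qquad\psi(y)=\inf_\sigma c(\sigma,y).$$

We first show that $\psi$ is finite. If a chain repeats a point, choose $i<j$ with $x_i=x_j$ and $j-i$ minimal. Then $x_{i+1},\dots,x_j$ are distinct and $z_i=z_j$, so
$$\sum_{k=i+1}^jp(y_k-z_{k-1})\ge p\Bigl(\sum_{k=i+1}^j(y_k-z_k)\Bigr)\ge0 .$$
Deleting the pairs with indices $i+1,\dots,j$ removes exactly these terms from $c(\sigma,y)$. It therefore suffices to consider chains of distinct points. For such a chain, $s=\sum_i(y_i-z_i)$ belongs to $\Sigma(F)$, and
$$c(\sigma,y)\ge p(s+y)\ge p(s)-p(-y)\ge-p(-y).$$
Together with the empty chain, this gives $-p(-y)\le\psi(y)\le p(y)$.

The inequality $c(\sigma,y)\le c(\sigma,z)+p(y-z)$ shows that $\psi$ is topical. Finally, let $y\in L(F,x)$. If $\sigma'$ is obtained by appending $(x,y)$ to $\sigma$, then $c(\sigma',F(x))=c(\sigma,y)$. Hence $\psi(F(x))\le\psi(y)$, and (2) applies. ∎

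By Example 1(a), $\psi$ cannot always be linear. We now measure how close a linear functional can come. For $f\in S$, define the *defect*
$$\Delta_f(x)=-\min_{d\in J(F,x)}f(d)\ge0 .$$
It is the difference at $x$ between $f\circ F$ and its lower semicontinuous envelope.

We need the following vector balancing results. *Let $V_1,\dots,V_m$ be subsets of the unit ball of an $n$-dimensional normed space, with $0\in\sum_i\operatorname{conv}V_i$. Then there are $v_i\in V_i$ with $\|\sum_iv_i\|\le\beta$. One can take $\beta=n$ for every norm* (Bárány and Grinberg [2]; see [1, Theorem 1.2]), *and $\beta=22\sqrt n$ for the maximum norm* (Ambrus and Bozzai [1, Theorem 1.5]).

**Theorem 1.** *Let $F\in\mathcal B$ be c-lsc.*

*(i) There is $f\in S$ such that $\{x\mid\Delta_f(x)>\varepsilon\}$ is finite for each $\varepsilon>0$. In particular, $f\circ F$ is lower semicontinuous at all but countably many points.*

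*(ii) Suppose that $\dim Y=n$ and that all jumps satisfy $\|d\|_e\le M$. Then there is $f\in S$ with*
$$\sum_{x\in K}\Delta_f(x)\le nM .$$
*For $\Lambda=\mathbb R^n_+$, the right-hand side can be replaced by $22\sqrt n\,M$.*

*Proof.* (i) We may assume that $K$ is infinite. Let $D$ be the set of vectors each of whose neighborhoods meets $J(F,x)$ for infinitely many $x$. It contains $0$. Any $d_1,\dots,d_m\in D$ can be approximated by jumps at distinct points, so $p(d_1+\dots+d_m)\ge0$. Lemma 1 gives $f\in S$ that is non-negative on $D$.

All jumps lie in the compact set $\operatorname{cl}F(K)-\operatorname{cl}F(K)$. If $\Delta_f(x)>\varepsilon$ at infinitely many points, the corresponding jumps would therefore have a cluster point $d\in D$ with $f(d)\le-\varepsilon$. This is a contradiction.

(ii) Let $\beta$ be the appropriate balancing constant for $\|\cdot\|_e$. We may assume $M>0$. For a finite $C\subset K$, put
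$$Q_C=\sum_{x\in C}\operatorname{conv}J(F,x).$$
Given $q\in Q_C$, apply the balancing theorem to the sets $J(F,x)$, $x\in C$, together with $N$ copies of $\{-q/N\}$, where $N$ is so large that $\|q/N\|_e\le M$. We obtain $s\in\Sigma(F)$ with $\|s-q\|_e\le\beta M$. Hence
$$p(q)\ge p(s)-p(s-q)\ge-\beta M.$$
Both $Q_C$ and $S$ are compact and convex, so the minimax theorem gives
$$\max_{f\in S}\min_{q\in Q_C}f(q)=\min_{q\in Q_C}p(q)\ge-\beta M .$$
Thus the closed set $S_C=\{f\in S\mid\sum_{x\in C}\Delta_f(x)\le\beta M\}$ is non-empty. Since $S_{C\cup C'}\subset S_C\cap S_{C'}$, compactness yields a functional that belongs to every $S_C$. ∎

**Example 2.** Both orders of growth in (ii) are optimal. Let $n\ge2$ and $0<x_1<\dots<x_m<1$. Given vectors $d_i^\pm$, take a piecewise affine $F$ on $[0,1]$ that is continuous off the points $x_i$, vanishes at each $x_i$, and has one-sided limits $d_i^\pm$ there. Then $J(F,x_i)=\{0,d_i^+,d_i^-\}$.

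(a) Let $\Lambda=\{(v,t)\in\mathbb R^{n-1}\times\mathbb R\mid t\ge\|v\|_1\}$ and $e=(0,1)$, so that $p(v,t)=t+\|v\|_1$. Take $m=n-1$ and $d_i^\pm=(\pm u_i,-1)$, where the $u_i$ are the unit vectors. Then $p=0$ on $\Sigma(F)$, and we can take $M=2$. The average of $d_i^+$ and $d_i^-$ is $-e$. So $\Delta_f(x_i)\ge1$ for every $f\in S$, and the total defect is at least $n-1$.

(b) For $\Lambda=\mathbb R^n_+$ we use Hadamard matrices, as is customary in discrepancy theory [15]. Let $m$ be a power of two with $n/4<m\le n/2$, and let $h_1,\dots,h_m\in\{-1,1\}^m$ be orthogonal. Put
$$d_i^\pm=\pm(h_i,-h_i,0)-m^{-1/2}e\in\mathbb R^n.$$
A signed sum of $k$ distinct vectors $h_i$ has Euclidean norm $\sqrt{km}$, and hence maximum norm at least $\sqrt k$. A cycle sum $s$ with $k$ non-zero terms therefore satisfies $p(s)\ge\sqrt k-k/\sqrt m\ge0$. Again we can take $M=2$. For every $f\in S$ we have $\Delta_f(x_i)\ge m^{-1/2}$, so the total defect is at least $\sqrt m>\sqrt n/2$.

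## 5 Existence theorems for the perturbed problems

We first turn a negative cycle sum into a problem without solutions.

**Lemma 4.** *Let $F\in\mathcal B$, and let $s\in\Sigma(F)\cap(-\Lambda)$ be non-zero. Then there is $G\in\mathcal C$ with $\operatorname{Sol}(K;F+G;\Lambda)=\emptyset$.*

*If $s\ll0$, then $G$ and $\varepsilon>0$ can be chosen so that $F+G+G'$ has no weakly efficient solution whenever*
$$\|G'(x)-G'(x')\|_e\le\varepsilon\rho(x,x')\quad\text{for all }x,x'\in K.\tag{6}$$

*Proof.* Write $s=\sum_{i=1}^m(y_i-F(x_i))$ with distinct points $x_i$ and $y_i\in L(F,x_i)$. Put $(x_{m+1},y_{m+1})=(x_1,y_1)$ and $w=-s/m\in\Lambda\setminus\{0\}$. Define
$$b_1=0,\qquad b_{i+1}=b_i+F(x_i)-y_{i+1}-w\quad(1\le i\le m).$$
Then $b_{m+1}=-s-mw=b_1$.

Choose $G_0\in\mathcal C$ with $G_0(x_i)=b_i$. Apply Lemma 2 to $F+G_0$ and $C=\{x_1,\dots,x_m\}$, and set $G=G_0+ge$ and $H=F+G$. Since $g$ vanishes on $C$, the vector $a_i=y_i+b_i$ lies in $L(H,x_i)$, and
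$$H(x_i)=a_{i+1}+w .\tag{7}$$
For $x\notin C$ we have $\delta(x)>0$ and
$$H(x)\succeq a+\delta(x)e\quad\text{for some }a\in L(H,\pi(x)).\tag{8}$$
By (7) and (8), no value of $H$ is minimal in $\operatorname{cl}H(K)$.

If $s\ll0$, then $w\succeq\eta e$ for some $\eta>0$. Choose $\varepsilon\in(0,1)$ with $\varepsilon\operatorname{diam}K<\eta$. For $G'$ satisfying (6), relations (7) and (8) give
$$(H+G')(x_i)\succeq a_{i+1}+G'(x_{i+1})+(\eta-\varepsilon\operatorname{diam}K)e,$$
$$(H+G')(x)\succeq a+G'(\pi(x))+(1-\varepsilon)\delta(x)e\qquad(x\notin C).$$
The vectors $a_{i+1}+G'(x_{i+1})$ and $a+G'(\pi(x))$ lie in $\operatorname{cl}(H+G')(K)$. By Remark 1, no point is weakly efficient for $H+G'$. ∎

We can now prove the main result.

**Theorem 2.** *Let $K$ be a non-empty compact metric space, let $\Lambda\subset Y$ be a closed convex pointed cone with non-empty interior, and let $F:K\to Y$ have relatively compact range. The following are equivalent.*

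*(a) For every $G\in\mathcal C$, the mapping $F+G$ has a weakly efficient solution.*

*(b) $F$ is cyclically lower semicontinuous.*

*(c) For every lsc $G\in\mathcal B$, there is a topical $\psi$ such that $\psi\circ(F+G)$ is lower semicontinuous.*

*(d) For every lsc $G\in\mathcal B$, the restriction of $F+G$ to each non-empty closed subset of $K$ has a weakly efficient solution.*

*Proof.* Lemma 4 with $G'=0$ shows that (a) implies (b).

Assume (b), and let $G\in\mathcal B$ be lsc. By (1) and (5), $\Sigma(F+G)\subset\Sigma(F)+\Lambda$. So $F+G$ is c-lsc, and Lemma 3 gives (c).

Under (c), the function $\psi\circ(F+G)$ attains its minimum on each non-empty closed subset of $K$. A minimizer is weakly efficient on that subset, because $y\ll z$ implies $\psi(y)<\psi(z)$. This proves (d), which contains (a). ∎

Thus nonlinear scalarization cannot be avoided. The next result shows that, on convex domains, a concept closed under sums and changes of variable even reduces to one linear scalarization.

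**Corollary 1.** *Let $K$ be a norm compact convex subset of a Banach space, with more than one point. Suppose that $\mathcal C\subset\mathcal L\subset\mathcal B$, and that $\mathcal L$ is closed under sums and under $F\mapsto F\circ\varphi$ for continuous $\varphi:K\to K$. Then every member of $\mathcal L$ has a weakly efficient solution if and only if there is one $f\in S$ such that $f\circ F$ is lower semicontinuous for all $F\in\mathcal L$.*

*Proof.* A minimizer of $f\circ F$ is weakly efficient, which proves sufficiency.

For necessity, take any jumps $d_i=\lim_kF_i(x_i^k)-F_i(x_i)$, $1\le i\le m$, where $F_i\in\mathcal L$ and $x_i^k\to x_i$. Repetitions are allowed. Choose distinct $z_1,\dots,z_m\in K$ and $r>0$ smaller than their mutual distances. Define a continuous path $\gamma_i:[0,\infty)\to K$ by $\gamma_i(0)=x_i$ and $\gamma_i(r/k)=x_i^k$, making it affine between consecutive nodes and constant on $[r,\infty)$. The mapping
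$$\Phi(z)=\sum_{i=1}^mF_i\bigl(\gamma_i(\|z-z_i\|)\bigr)$$
satisfies $\Phi+\mathcal C\subset\mathcal L$. By Theorem 2 it is c-lsc.

Near $z_i$, all summands except the $i$-th are constant. By convexity, $K$ contains points at distance $r/k$ from $z_i$ for all large $k$. Hence $d_i\in J(\Phi,z_i)$, and so $p(d_1+\dots+d_m)\ge0$. Apply Lemma 1 to the set of all jumps of all members of $\mathcal L$, and then use (2). ∎

We turn to $\Lambda_s$-efficient solutions. The first criterion is a perturbed minimization principle; compare [7] for o-lsc mappings. The solutions it produces are well posed in the sense of [11, Remark 3].

**Corollary 2.** *Let $F\in\mathcal B$ satisfy (4), as every $\Lambda_s$-lsc mapping does. Then $F$ is c-lsc if and only if, for all $G\in\mathcal C$ and $\varepsilon>0$, there is $x_0\in K$ that is $\Lambda_s$-efficient for*
$$H_\varepsilon=F+G+\varepsilon\rho(\cdot,x_0)e .$$
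*In that case $x_0$ can be chosen so that $H_\varepsilon(x_k)\to H_\varepsilon(x_0)$ implies $x_k\to x_0$.*

*Proof.* If $F$ is not c-lsc, Lemma 4 provides $G$ and $\varepsilon$ for which no such $x_0$ exists.

If $F$ is c-lsc, take $\psi$ from Theorem 2(c), and let $x_0$ minimize $\psi\circ(F+G)$. Then
$$\psi(H_\varepsilon(x))\ge\psi(H_\varepsilon(x_0))+\varepsilon\rho(x,x_0)\quad\text{for all }x\in K.$$
If $H_\varepsilon(x_k)\to y\preceq H_\varepsilon(x_0)$, this inequality forces $x_k\to x_0$. Hence $y-H_\varepsilon(x_0)\in J(F,x_0)\cap(-\Lambda)=\{0\}$. ∎

Now let $\Lambda\ne\{0\}$ be a closed convex pointed cone whose interior may be empty. Suppose that some $f_0\in Y^*$ of norm one is positive on $\Lambda\setminus\{0\}$. This holds, for example, for the positive cone of $L^q(\Omega)$, where $\Omega$ is a bounded domain and $1\le q<\infty$. Let $U$ be the closed unit ball of $Y$. The dilating cones of [4, 10] are
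$$\Lambda^\varepsilon=\mathbb R_+\operatorname{cl}(B+\varepsilon U),\qquad B=\{y\in\Lambda\mid f_0(y)=1\},\qquad0\le\varepsilon<1 .$$
They are closed, convex and pointed, $\Lambda^0=\Lambda$, and
$$\Lambda^\varepsilon\setminus\{0\}\subset\operatorname{Int}\Lambda^{\varepsilon'}\quad\text{for }\varepsilon<\varepsilon'.\tag{9}$$

**Corollary 3.** *For such a cone and $F\in\mathcal B$, the following are equivalent.*

*(a) There is $\varepsilon_0\in(0,1)$ such that $\operatorname{Sol}(K;F+G;\Lambda^\varepsilon)\neq\emptyset$ for all $G\in\mathcal C$ and all $0\le\varepsilon<\varepsilon_0$.*

*(b) $F$ is c-lsc with respect to $\Lambda^\varepsilon$ for some $\varepsilon\in(0,1)$.*

*Proof.* Under (a), fix $0<\varepsilon<\varepsilon_0$. The solutions for $\Lambda^\varepsilon$ are weakly efficient for this cone, so Theorem 2 gives (b).

Conversely, let $F$ be c-lsc with respect to $\Lambda^{\varepsilon_0}$. By Theorem 2, each $F+G$ has a weakly efficient solution for that cone. By Remark 1 and (9), this solution belongs to $\operatorname{Sol}(K;F+G;\Lambda^\varepsilon)$ for all $0\le\varepsilon<\varepsilon_0$. ∎

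For integer jumps and the componentwise order, neither a penalty nor a change of cone is needed. This case includes sums of a continuous mapping and a bounded $\mathbb Z^n$-valued one, such as objectives with integer fixed charges, cardinalities or ranks.

**Corollary 4.** *Let $\Lambda=\mathbb R^n_+$, and let $F:K\to\mathbb R^n$ be bounded with all its jumps in $\mathbb Z^n$. Then $\operatorname{Sol}(K;F+G;\Lambda)\ne\emptyset$ for every $G\in\mathcal C$ if and only if*
$$\Sigma(F)\cap(-\Lambda)=\{0\}.\tag{10}$$

*Proof.* Necessity follows from Lemma 4. Assume (10). By Corollary 3, it suffices to show that $F$ is c-lsc with respect to some $\Lambda^{1/k}$, $k\ge2$.

Suppose not. Then there are non-zero cycle sums $s_k=-t_kb_k$ with $t_k>0$ and $\operatorname{dist}(b_k,B)\le1/k$. Since $B$ is compact, we may assume that $b_k\to b\in B$ and $t_k\to t\in[0,\infty]$. If $t<\infty$, the integer vectors $s_k$ eventually equal $-tb$, contrary to (10). So $t=\infty$.

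The mapping $F$ has only finitely many different jump vectors. Let $D$ consist of those that occur at infinitely many points. The other jumps make a uniformly bounded contribution to any cycle sum. Dividing $s_k$ by $t_k$, we see that $-b$ lies in the convex cone generated by $D$, which is closed because $D$ is finite. Consequently the system
$$\mu_d\ge0\quad(d\in D),\qquad\sum_{d\in D}\mu_dd\preceq0,\qquad\sum_{d\in D}\mu_d\langle e,d\rangle\le-1$$
has a real solution. Its coefficients are integers, so it has a rational solution and, after scaling, an integer one. Each $d\in D$ can be used at $\mu_d$ points, with all the chosen points distinct. This gives a non-zero cycle sum in $-\Lambda$, contrary to (10). ∎

Our last example shows that integrality in Corollary 4 cannot be dropped, and that relative compactness in Theorem 2 cannot be replaced by boundedness.

**Example 3.** Put $x_0=0$. For $k\ge1$, let $x_k=2^{-k}$ and $I_k=[2^{-k},3\cdot2^{-k-1}]$, and set $K=\{0\}\cup\bigcup_kI_k$. Given $a_0,a_1,\ldots\in Y$ and $\lambda\in\Lambda\setminus\{0\}$, define
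$$F(x_k)=a_k\quad(k\ge0),\qquad F(x)=a_{k-1}+(x-2^{1-k})\lambda\quad(x\in I_k\setminus\{x_k\}).$$
On $I_k\setminus\{x_k\}$ the coefficient of $\lambda$ is negative and has no minimum. Hence every value of $F$ exceeds another value by a positive multiple of $\lambda$. The mapping is continuous off the points $x_k$, and
$$J(F,x_k)=\{0,\ a_{k-1}-a_k-2^{-k}\lambda\}\quad(k\ge1).$$

(a) Let $\Lambda=\mathbb R^2_+$, $\lambda=(0,1)$ and $a_k=(1-2^{-k})(1,-2)$. The non-zero jumps are $2^{-k}(-1,1)$ at $x_k$ for $k\ge1$, and $(1,-2)$ at $0$. Every cycle sum has the form $(-t,t)$ or $(1-t,t-2)$ with $0\le t<1$. So (10) holds, and yet $\operatorname{Sol}(K;F;\Lambda)=\emptyset$.

(b) Let $Y=\ell^2\times\mathbb R$, $\Lambda=\{(v,t)\mid t\ge\|v\|\}$ and $\lambda=e=(0,1)$. Take $a_0=0$ and $a_k=(u_k,0)$ for $k\ge1$, where $(u_k)$ is orthonormal. Then $F$ is bounded and $J(F,0)=\{0\}$. A cycle sum $(v,t)$ with at least one non-zero term has $t>-1$. It also has $\|v\|\ge1$, since the last $u_k$ that occurs has coefficient $-1$. Thus $F$ is c-lsc, but it has no weakly efficient solution.
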